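# A scaling decomposition method for network equilibrium problems with BPR costs: nearly linearly many updates, whatever the data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the network equilibrium problem with $m$ links, $P$ origin/destination pairs and BPR link costs with exponents in $[1,p]$. We present a decomposition method with column generation in which each update changes the flows of one pair and adds at most one path. After $O\big((m+P)\,p^4\varepsilon^{-1}\log^7((m+P)p/\varepsilon)\big)$ updates, every used path of every pair costs at most $1+\varepsilon$ times the shortest path of that pair. The bound does not depend, even logarithmically, on demands, capacities or free-flow times. The number of shortest path computations is at most $P$ times this bound. We also show that, if the admissible paths are arbitrary sets of links accessible only through a shortest path oracle, every randomized method needs $\Omega(mP/\log(mP))$ oracle calls, provided that $m$ exceeds a constant multiple of $\log(mP)$. In that model, for fixed $p$, fixed $\varepsilon\le1/3$ and $P=O(m)$, both counts are therefore optimal up to logarithmic factors.

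**Keywords:** decomposition method, network equilibrium, column generation, scaling, complexity.

## 1 Introduction

Network equilibrium models describe how the users of a congested network distribute themselves over its routes. There are $m$ links and $P$ Origin/Destination (OD) pairs. Pair $h$ has a demand $d_h>0$ and a nonempty set $\mathcal R_h$ of paths. A path flow $x\ge0$ is feasible if $\sum_{r\in\mathcal R_h}x_r=d_h$ for all $h$. It induces the link loads $y_a=\sum_{r\ni a}x_r$ and the path costs $c(r)=\sum_{a\in r}c_a(y_a)$. We adopt the Bureau of Public Roads (BPR) cost functions.

**Assumption 1.** *For every link, $c_a(y)=\varphi_a+s_a(y)$ and $s_a(y)=b_ay^{\alpha_a}$, where $\varphi_a,b_a\ge0$ and $1\le\alpha_a\le p$.*

Polynomials with nonnegative coefficients are covered by placing one link per monomial in series.

For $0<\varepsilon\le1$, a feasible flow is an *$\varepsilon$-equilibrium* if

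$$c(r)\le(1+\varepsilon)\,c(r')\qquad\text{for all }h\text{ and all }r,r'\in\mathcal R_h\text{ with }x_r>0.\tag{1}$$

This is Wardrop's principle, up to a relative error, for every user. It implies that the usual relative gap is at most $\varepsilon$. The converse fails, because the relative gap is an average and says little about pairs with small demand or short trips.

The paths are too many to be enumerated, so path-based methods generate them by shortest path computations and update one pair at a time [2, 5, 12]. Cassioli, Di Lorenzo and Sciandrone [4] prove the global convergence of a family of inexact decomposition methods of this kind. In their experiments only a few paths per pair are active, and performance is sensitive to the different scales of the pairs. These observations raise a quantitative question: can the number of updates, and hence of generated paths, be bounded by the size of the network, however unevenly the data are scaled?

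The rates known for Frank-Wolfe and coordinate methods [10, 11, 13] involve curvature or error bound constants that depend on the data. Garg and Könemann [8] and Fleischer [7] remove such constants for linear multicommodity problems with $\tilde O((m+P)/\varepsilon^2)$ path augmentations, but they approximate the optimal value and do not enforce a condition like (1). The bounds of Fischer, Räcke and Vöcking [6] are based on the elasticity of the costs, and concern the potential or all but a fraction of the users. Strongly polynomial algorithms exist for combinatorial linear programs [16] and for several classes of single-commodity convex flows [17]. They are not decomposition methods. We know of no earlier data-independent, nearly linear bound on the number of single-pair updates needed for (1), and we prove one here.

Several ingredients are borrowed. Scaling with approximate optimality conditions, and the principle that large flows are insensitive to later phases, come from network optimization [1, 15, 17]. Caragiannis, Fanelli, Gravin and Skopalik [3] process the players of an atomic congestion game in decreasing order of cost. The main difficulty in our setting is that a large pair which is only approximately equilibrated can feed arbitrarily many small updates. We prevent this by *widening* the tolerance of each link and pair once its scale has been passed. Tolerances are narrowed only where an amortized argument pays for it.

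The sets $\mathcal R_h$ may be arbitrary families of subsets of links. They are accessed only by *shortest path calls*, each of which returns a shortest path of one pair for given nonnegative link lengths.

The paper is organized as follows. Section 2 presents the algorithm and states the main result, which is proved in Section 3. Section 4 contains the lower bounds and Section 5 the conclusions. Appendix A collects elementary inequalities, and Appendix B proves two estimates used in Section 3.

## 2 Scaling decomposition algorithm

A pair with a path of identically zero cost can be routed on that path and discarded, so we assume there is none. Let $n=m+P$ and

$$L=K\log_2\frac{np}{\varepsilon},\quad J=\lceil pL\rceil,\quad q=\frac{pJL}{\varepsilon},\quad\gamma=\frac1{qL^3},\quad\rho=80p,\quad Q=\Big(\frac n\gamma\Big)^3,$$

where $K$ is a large absolute constant. The letter $C$ denotes absolute constants independent of $K$. By taking $K$ large we can make $C\log(nL)/L$ as small as needed and ensure $Q^9\le2^L$. Note that $\gamma\le1/(p^2L^5)$.

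### 2.1 Elements and tolerances

Phase $k=0,1,\dots$ of the algorithm has *scale* $E=E_k=2^{-k}E_0$. Pair $h$ carries no flow until it is *activated* in some phase $k_h$. It is *young* in phases $k_h,\dots,k_h+J$.

The *elements* are the active pairs and the links with $b_a>0$. Each element $i$ has a load $y_i$, a price and an *energy* $z_i$.

- A link has price $s_a(y_a)$ and energy $z_a=y_as_a(y_a)/\alpha_a$. Let $f_a(E)$ be its price at the load of energy $E$, and put $u_a=\max\{s_a(y_a),f_a(E)\}$. We have
$$f_a(E/2)=\beta_af_a(E),\qquad\beta_a=2^{-\alpha_a/(\alpha_a+1)}\in[2^{-1},2^{-1/2}].\tag{2}$$
- An active pair has load $y_h=\sum_{r\in\mathcal R_h}x_r$, which may differ from $d_h$. Its price is
$$v_h=\kappa_h\exp\big(q(1-y_h/d_h)\big),\qquad\kappa_h=\gamma E_{k_h}/d_h,$$
and its energy is $z_h=d_hv_h/q$. Put $u_h=\max\{v_h,qE/d_h\}$.

An element is *small* if $z_i<E$. Let $Z_i=\max\{z_i,E\}$. Then $u_i$ is an increasing function of $Z_i$, and multiplying $Z_i$ by $\lambda\ge1$ multiplies $u_i$ by at most $\lambda$. Define

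$$e_i=\gamma u_i\sqrt{E/Z_i},\qquad\delta_i=\gamma^2E/e_i.$$

The algorithm stores a number $W_i\ge0$ for each element and an *offset* $o_a\ge0$ for each link. These are constant during a phase. The *tolerances* are

$$t_a=W_a+3e_a,\qquad t_h=W_h+3e_h+\eta_h,$$

where

$$\eta_h=\frac{\gamma Q}{m}\sum_{a:\,f_a(E)\le w_h}f_a(E),\qquad w_h=\frac{2^{-J}\kappa_h}{Q}.$$

The term $\eta_h$ will allow us to skip phases. By (2),

$$\eta_h\le\gamma2^{-J}\kappa_h,\qquad\text{and its sum over all phases is at most }4\gamma2^{-J}\kappa_h.\tag{3}$$

For links with $b_a=0$ we set $f_a=u_a=o_a=t_a=0$. The upper and lower costs of a path are

$$c^\pm(r)=\sum_{a\in r}\big(c_a(y_a)+o_a\pm t_a\big).$$

### 2.2 The updates

Let $h$ be active and let $r^\star$ minimize $c^+$ over $\mathcal R_h$. Finding $r^\star$ takes one shortest path call. Three updates may be available.

- **Addition.** If $c^+(r^\star)<v_h-t_h$, increase $x_{r^\star}$ by the least $\delta_i$ among the elements $i\in r^\star\cup\{h\}$.
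- **Removal.** If $x_r>0$ and $c^-(r)>v_h+t_h$, let $\delta$ be the least $\delta_i$ among the elements $i\in r\cup\{h\}$, and decrease $x_r$ by $\min\{x_r,\delta\}$.
- **Transfer.** Suppose that $W_h=0$, that $c^+(r^\star)<v_h+t_h$, and that the paths with $c^-(r)>c^+(r^\star)+\gamma E/d_h$ carry a total flow of at least $\gamma d_h$. Move flow from these paths, in proportion to their flows, to $r^\star$. The amount is the largest one, not exceeding $\gamma d_h$, such that on each link with $b_a>0$ the flow added plus the flow removed is at most $\delta_a$.

A removal with $x_r<\delta$ is a *drop*. All other updates are *full*.

### 2.3 The algorithm

A superscript $k$ denotes a value at the end of phase $k$. We set $y_h^{k_h-1}=d_h$, and link loads are zero before phase $0$. An element is *calm* in phase $k$ if

$$\Big|\sqrt{z_i^k}-\sqrt{z_i^{k-1}}\Big|\le\sqrt{z_i^k}\,/L.$$

Choose $E_0$ so large that $d_h\max\{\varphi_a,f_a(E_0)\}\le E_0/Q$ for all $a$ and $h$.

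**Algorithm 1: Scaling Decomposition Algorithm (SDA)**

1. Set $x\leftarrow0$, $E\leftarrow E_0$, $W_a\leftarrow0$ and $o_a\leftarrow\rho\gamma f_a(E)$. Choose a path $r_h$ for each pair.
2. While an update is available for some active pair, perform any such update. Then the phase ends.
3. For each element that is calm and not small, set $W_i\leftarrow t_i$. *Reset* every other element: set $W_i\leftarrow0$ and, for a link, $o_a\leftarrow\rho\gamma f_a(E/2)$.
4. For each inactive pair $h$, permanently *mark for $h$* all links with $d_h\max\{\varphi_a,u_a\}>E/Q$. If $h$ has a path without marked links, let $r_h$ be such a path. Otherwise leave $r_h$ unchanged and select $h$.
5. Set $E\leftarrow E/2$, starting a new phase. Activate each selected pair, with $x_{r_h}\leftarrow d_h$ and $W_h\leftarrow0$.
6. If all pairs are active, none is young, and $f_a(E)\le w_h$ for all $a,h$, multiply the flows of each pair by $d_h/y_h$ and stop. Otherwise go to 2.

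No rule is imposed on the order of the updates at Step 2. We can now state the main result.

**Proposition 1.** *Under Assumption 1, Algorithm SDA returns an $\varepsilon$-equilibrium after at most*

$$N=O\!\left(\frac{(m+P)\,p^4}{\varepsilon}\,\log^7\frac{(m+P)p}{\varepsilon}\right)$$

*updates and activations, where the implied constant is absolute. At most $N$ paths ever carry flow. The algorithm can be implemented with $O(PN)$ shortest path calls. Its remaining work is polynomial in $m,P,p,1/\varepsilon$ if arithmetic operations, exponentials, logarithms and rounding have unit cost.*

## 3 Complexity analysis

### 3.1 A single update

In phase $k$ we use the following function of the loads, which is bounded below:

$$\Psi_k(y)=\sum_a\int_0^{y_a}\big(c_a(t)+o_a^k\big)\,dt-\sum_{h\text{ active}}\int_{d_h}^{y_h}v_h(t)\,dt.$$

The *usage* $U_i$ of an element in an update is the sum of the absolute flow changes on the paths through that link, or of that pair.

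**Proposition 2.** *Every update decreases $\Psi_k$ by at least $\sum_iW_iU_i$, and a full update by at least $\sum_iW_iU_i+\gamma^2E_k$. Every phase is finite. Throughout phase $k$, each active pair satisfies $v_h\ge\gamma E_k/d_h$. In particular,*

$$v_h\ge2^{-J}\kappa_h\quad\text{and}\quad y_h\le2d_h\qquad\text{while }h\text{ is young.}\tag{4}$$

*Proof.* During an update the price of element $i$ changes by at most $2e_i$, by Proposition 8(i). Hence, along an addition or removal on $r$, the function $\Psi_k$ decreases at a rate of at least $\sum_{i\in r\cup\{h\}}(W_i+e_i)$. In a full update the amount equals some $\delta_i$, and $\delta_ie_i=\gamma^2E_k$.

A transfer of amount $\delta$ decreases $\Psi_k$ by at least $\delta\gamma E_k/d_h+\sum_a(W_a+e_a)U_a$. Here $W_h=0$, and either $\delta=\gamma d_h$ or $U_a=\delta_a$ for some link. This proves the first assertion.

So a phase has finitely many full updates. Each drop empties a path, and each full update or activation creates at most one used path, so the phase is finite.

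The price $v_h$ starts at $\gamma E_{k_h}/d_h$ and decreases only in additions. An addition requires $v_h>3e_h$, so it leaves a price greater than $e_h\ge\gamma qE/d_h$. Finally, (4) follows from $J\le q$. □

### 3.2 A single phase

The Bregman distances of the elements are

$$B_a(y,y')=\int_y^{y'}\big(s_a(t)-s_a(y)\big)dt,\qquad B_h(y,y')=\int_y^{y'}\big(v_h(y)-v_h(t)\big)dt.$$

A *state* of phase $k$ is any flow met at Step 2 of that phase. For a state with loads $y$ we write $B_i=B_i(y_i^{k-1},y_i)$. We shall prove by induction the property

$$(H_k)\qquad\sum_iB_i\le nE_k\quad\text{in every state of phase }k.$$

By Proposition 8(ii), it implies

$$\Big|\sqrt{z_i}-\sqrt{z_i^{k-1}}\Big|\le\sqrt{2nE_k}.\tag{5}$$

The next proposition, proved in Appendix B, shows that the accumulated tolerances remain small.

**Proposition 3.** *Suppose that $(H_1),\dots,(H_k)$ hold. Then:*

*(i) if $k_h+J\le l\le k$, pair $h$ is calm and not small at the end of phase $l$, and $v_h^l\ge2^{-J}\kappa_h$;*

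*(ii) for $l\le k$,*
$$W_i^{l+1}\le C\gamma u_i^l,\qquad o_a^{l+1}\le C\gamma p\,u_a^l,\qquad t_i^l\le C\gamma\max\{u_i^{l-1},u_i^l\};$$

*(iii) the activations in phase $k+1$ increase $\Psi_{k+1}$ by at most $\gamma E_{k+1}$ per pair.*

An element is *fresh* in phase $k$ if $W_i^k=0$. A reset between phases $k-1$ and $k$ is *ordinary* if the element was fresh in phase $k-1$ and small at its end. Otherwise it is *exceptional*. Let $A_k$ be the number of pairs activated in phase $k$, and put $D_a=\rho(1-\beta_a)\ge23p$.

The following estimate, also proved in Appendix B, says that only activations and resets can pay for updates.

**Proposition 4.** *Suppose that $(H_1),\dots,(H_{k-1})$ hold. In a state of phase $k$ reached after $N'$ full updates of that phase,*

$$\gamma^2E_kN'+\sum_iB_i\le2\gamma E_kA_k+\sum_{i\text{ reset}}R_i,\tag{6}$$

*where the last sum is over the resets between phases $k-1$ and $k$, and:*

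*(i) for an ordinary reset of a link,*
$$R_a=\gamma f_a(E_{k-1})\big[(D_a+3)y_a-(D_a-3)y_a^{k-1}\big]$$
*and $\gamma f_a(E_{k-1})(D_a+3)y_a\le C\gamma p\,(pE_k+B_a)$;*

*(ii) for an ordinary reset of a pair, $R_h\le C\gamma(LE_k+B_h)$;*

*(iii) for an exceptional reset,*
$$R_i\le\frac CL\big(B_i^{k-1}+B_i\big),\qquad\max\{Z_i^{k-2},Z_i^{k-1}\}\le CL^2B_i^{k-1}.$$

### 3.3 The number of updates

**Proposition 5.** *Property $(H_k)$ holds for all $k\ge1$. The total number of updates and activations is $O(np^4L^7/\varepsilon)$.*

*Proof.* Assume $(H_1),\dots,(H_{k-1})$. Proposition 4 gives

$$\sum_iB_i\le C\gamma(p^2m+LP)E_k+\frac CL\Big(2nE_k+\sum_iB_i\Big),$$

and $(H_k)$ follows because $L$ is large.

Let $N_k$ be the number of full updates in phase $k$. Fix a last phase, and let $S=\sum_k\sum_iB_i^k/E_k$, summed up to that phase. We apply (6) at the end of each phase, divide by $E_k$ and add.

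Exceptional resets contribute at most $CS/L$. By Proposition 3(i), each pair is reset at most $J$ times. So activations and ordinary resets of pairs contribute at most $C\gamma(LJP+S)$.

The ordinary resets of a link may be arbitrarily many, but their contributions telescope. Put

$$\mu_a^k=\gamma(D_a+3)f_a(E_{k-1})\,y_a^k/E_k.$$

Since $2\beta_a=2^{1/(\alpha_a+1)}\ge1+1/(3p)$ and $D_a\ge23p$, we have $2\beta_a(D_a-3)\ge D_a+3$. By (2), an ordinary reset therefore satisfies

$$R_a/E_k\le\mu_a^k-\mu_a^{k-1}.$$

A maximal run of consecutive ordinary resets, the last of which precedes phase $k$, thus contributes at most $\mu_a^k\le C\gamma p\,(p+B_a^k/E_k)$.

Every run of a link except its first is immediately preceded by an exceptional reset. By Proposition 4(iii), an exceptional reset before phase $k$ has $B_a^{k-1}/E_{k-1}\ge1/(CL^2)$. Hence there are at most $m+CL^2S$ runs, and together they contribute at most $C\gamma p^2m+CS/L$.

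Collecting the terms, we obtain

$$\gamma^2\sum_kN_k+S\le C\gamma(p^2m+LJP)+CS/L.$$

Therefore $\sum_kN_k\le C(p^2m+LJP)/\gamma=O(np^4L^7/\varepsilon)$. There are at most $P$ activations and at most $P+\sum_kN_k$ drops. □

### 3.4 Idle phases and proof of the main result

The number of phases depends on the data, so we must show that most of them can be skipped. Call phase $k$ *critical* for an active pair $h$ if

$$w_h<f_a(E_k)<Q\kappa_h/(\rho\gamma)\quad\text{for some link }a.$$

By (2), each pair has $O(mJ)$ critical phases.

**Proposition 6.** *Suppose that no pair is young in phase $k$, and that the phase is not critical for the active pair $h$. Then no update of $h$ is available at the start of the phase.*

*Proof.* Summing (5) from phase $k_h$ onwards gives $Z_h\le CnE_{k_h}$ in every state. Thus

$$v_h\le u_h\le Cnq\kappa_h/\gamma<Q\kappa_h/2.\tag{7}$$

When $W_h=0$ the pair is young, so $t_h\le4\gamma u_h$ by (3) and (4). Hence additions and transfers only load paths with $c^+(r)<Q\kappa_h$.

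Suppose that $\rho\gamma f_a(E_k)\ge Q\kappa_h$. Then $o_a\ge Q\kappa_h$ in this and all earlier phases. Moreover $a\notin r_h$, since the links of $r_h$ were unmarked at the end of phase $k_h-2$ and so have $f_a(E_k)\le4\kappa_h/(\gamma Q)$. Thus paths through $a$ carry no flow of $h$ and admit no addition.

Every other path consists of links with $f_a(E_k)\le w_h$. If such a link was not reset, its offset is unchanged and its tolerance has not decreased. If it was reset, Proposition 3(ii), Proposition 4(iii) and $(H_{k-1})$ show that $o_a\pm t_a$ changed by at most

$$C\gamma pnL^2f_a(E_k)\le(\gamma Q/m)f_a(E_k).$$

These changes sum to at most $\eta_h$ along the path. Pair $h$ was not reset, so $t_h\ge t_h^{k-1}+\eta_h$ and transfers are excluded. No addition or removal was available at the end of phase $k-1$, and therefore none is available now. □

*Proof of Proposition 1.* Every link whose cost is not identically zero satisfies $\max\{\varphi_a,f_a(E)\}/E\to\infty$ as $E\to0$. So all pairs are eventually activated, and the algorithm stops. Proposition 5 bounds the updates and the paths.

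To prove (1), imagine that the phases continue forever. By Proposition 6 the flow no longer changes. On an empty link, $o_a$ and $t_a$ tend to zero. All other elements eventually cease to be small, and Proposition 3(ii) gives $o_a+t_a\le C\gamma p\,s_a(y_a)$ and $t_h\le C\gamma v_h$. As no update is available, a used path $r$ and any path $r'$ of pair $h$ satisfy

$$c(r)\le(1+C\gamma p)\,v_h,\qquad v_h\le(1+C\gamma p)\,c(r').$$

By Proposition 3(i) and (7), $2^{-J}\le v_h/\kappa_h\le2^J$. Hence $|y_h/d_h-1|\le J/q=\varepsilon/(pL)$. The rescaling at Step 6 makes the flow feasible and changes every link cost by a factor $1\pm C\varepsilon/L$. This proves (1).

We now count shortest path calls. At Step 4 a call, with lengths $0$ and $1$, is needed only when a new link is marked, which gives at most $mP$ calls. After each update, at most $P$ calls find another update or certify the end of the phase. At the start of a phase with a young pair we test all active pairs, and there are at most $P(J+1)$ such phases. At the start of any other phase, Proposition 6 allows us to test only the pairs for which it is critical. The total is $O(PN+P^2J+mPJ)=O(PN)$.

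Only $O(mPJ)$ phases have a young pair, are critical for some pair, or produce a mark. In all other phases the flow is constant and every element is calm. Small links are reset until they cease to be small, and the other $W_i$ grow by terms of geometric sequences. So the next phase to be executed, and its values $W_i$ and $o_a$, can be computed in closed form. □

## 4 Lower bounds

The linear dependence of $N$ on $m+P$ cannot be improved. Let $P$ pairs share $m$ parallel links of cost $c_a(y)=y$. Every $\varepsilon$-equilibrium loads all links, so it has at least $\max\{m,P\}$ positive path variables.

The additional factor $P$ in the number of shortest path calls is also necessary when $P=O(m)$, if the paths are known only through those calls. The proof hides a chain among the pairs, in the spirit of [14, 18].

**Proposition 7.** *Let $m\ge C\log(2mP)$, with $C$ a sufficiently large constant. Consider instances with known affine costs and unit demands, in which the sets $\mathcal R_h$ are arbitrary families of subsets of links, accessible only by shortest path calls with a fixed tie-breaking rule. Every randomized algorithm that finds a $\frac13$-equilibrium with probability at least $1/2$ needs $\Omega(mP/\log(mP))$ calls in the worst case.*

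*Proof.* Put $\ell=\lceil\log_2(20m^2P)\rceil$, $g=6\ell$, $k=\lfloor(m-1)/g\rfloor$ and $M=8g^2$. Take a *default* link of constant cost $1$ and disjoint groups $G_1,\dots,G_k$ of $g$ links. The links of $G_j$ have cost $M^jy$.

Divide each group into $\ell$ couples of triples. A *word* of the group is a union of one triple from each couple. Choose, independently and uniformly, a word $T_j$ of $G_j$ and an OD pair $h_j$ for each $j$. Set $T_0=\emptyset$. The admissible paths are as follows.

- Every pair may use the default link alone.
- For $j\ge2$, every pair may use the *decoys of stage $j$*. These are the sets $T\cup\{a\}$, with $T\ne T_{j-1}$ a word of $G_{j-1}$ and $a\in G_j$.
- Pair $h_j$ may also use the *hidden paths of stage $j$*. These are the sets $T_{j-1}\cup\{a\}$ with $a\in G_j\setminus T_j$.

*An approximate equilibrium reveals $T_k$.* Used paths cost at most $4/3$, so each link of $G_j$ has load at most $\frac43M^{-j}$. The total load of the groups is less than $1$. Every pair therefore uses the default link, and all admissible paths cost at least $3/4$.

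We claim that $T_j$ has total cost at most $1/4$, while each link of $G_j\setminus T_j$ costs at least $1/2$. Assume this for $j-1$, the case of $T_0$ being trivial. Each decoy of stage $j$ contains three links of $G_{j-1}\setminus T_{j-1}$, so it costs at least $3/2$ and is unused. Thus $T_j$ is loaded only by paths of stage $j+1$, whose total flow is at most $\frac43gM^{-j-1}$. Its total cost is then at most $g^2/M<1/4$. The hidden paths of stage $j$ show that each link of $G_j\setminus T_j$ costs at least $3/4-1/4$. This proves the claim, so the link costs determine $T_k$.

*Few calls do not reveal $T_k$.* Ties are broken by an infinitesimal lexicographic perturbation of the link lengths. Fix the random bits of an algorithm that makes at most $kP/20$ calls. Divide its execution into epochs, where epoch $i$ ends with its first call for $h_i$. At that moment we disclose $h_i$ and $T_i$.

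During epoch $i$, consider a modified oracle that treats every set $T\cup\{a\}$ of every stage $j>i$ as admissible. Its answer depends only on the disclosed data, on whether the queried pair is $h_i$, and in that case on $T_i$. Under this oracle, each query of epoch $i$ is independent of $T_i,\dots,T_k$.

The true and modified answers coincide unless, for some $j\ge i$, the word $T_j$ is the shortest word of $G_j$. So the two executions differ with probability at most $(kP/20)\,k\,2^{-\ell}\le1/20$.

In the modified execution, an epoch ends within $P/10$ calls with conditional probability at most $1/10$. Completing all $k$ epochs requires at least $k/2$ such short epochs, which has probability at most $1/5$ by Markov's inequality. The probability of identifying $T_k$ without completing them is at most $2^{-\ell}\le1/20$. The success probability is thus at most $3/10$. □

## 5 Conclusion

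For BPR costs with bounded exponents, decomposition with column generation can bring every user within a factor $1+\varepsilon$ of a shortest path with $\tilde O((m+P)/\varepsilon)$ updates, independently of all other numerical data. On average each pair then generates $\tilde O((1+m/P)/\varepsilon)$ paths during the whole run. This is a worst-case counterpart of the small path sets observed in [4].

The result concerns Algorithm SDA and gives no rate for the projected gradient methods of [4]. The constants and logarithmic factors are large, and no computational claim is made. The lower bound on shortest path calls holds in the oracle model, not for explicitly given graphs, and a gap of order $P/m$ remains when $P$ is much larger than $m$. We do not know whether the dependence on $\varepsilon$ can be improved.

## A Recalls on prices and Bregman distances

**Proposition 8.**

*(i) If the load of an element changes by at most $\delta_i$, its price changes by at most $2e_i$. If the load of a link increases by at most $Z_a/u_a$, its price remains at most $3u_a$.*

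*(ii) If the loads $y,y'$ have energies $z,z'$, then $(\sqrt z-\sqrt{z'})^2\le2B_i(y,y')$.*

*(iii) For a link and loads $y\le\bar y$ and $y'$, we have $s_a(\bar y)y'\le4s_a(\bar y)\bar y+2B_a(y,y')$.*

*Proof.* (i) Put $Y_i=Z_i/u_i$. Within distance $\sigma Y_i$ of the current load, the derivative of the price has modulus at most $\exp(\sigma)u_i/Y_i$. For the first claim take $\sigma=\gamma\sqrt{E/Z_i}\le\gamma$, so that $\delta_i=\sigma Y_i$ and $e_i=\sigma u_i$. The second claim follows from $(1+1/\alpha_a)^{\alpha_a}\le3$.

(ii) For a pair, $B_h=z\ln(z/z')-z+z'\ge(\sqrt z-\sqrt{z'})^2$. For a link, put $\tau=1/(\alpha_a+1)\le1/2$. Then

$$B_a=\alpha_a\big[\tau z'+(1-\tau)z-z'^{\,\tau}z^{1-\tau}\big]\ge\alpha_a\tau\big(\sqrt z-\sqrt{z'}\big)^2.$$

This is the refined Young inequality [9], which follows from $2\tau\sqrt{zz'}+(1-2\tau)z\ge z'^{\,\tau}z^{1-\tau}$. Finally, $\alpha_a\tau\ge1/2$.

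(iii) We may assume $y'\ge4\bar y$. On $[y'/2,y']$ we have $s_a(t)-s_a(y)\ge s_a(\bar y)$, so $B_a\ge s_a(\bar y)y'/2$. □

## B Proofs of Propositions 3 and 4

### Proof of Proposition 3

*Proof.* **(ii)** For pairs we first prove the assertion in the phases where $v_h\ge2^{-J}\kappa_h$ at the end. By (4) this covers the young phases, which are all that the proof of (i) needs. Assertion (i) then covers the others.

If $i$ is fresh in phase $l+1$, the bounds on $W_i^{l+1}$ and $o_a^{l+1}$ are immediate. Otherwise let $j\le l$ be the last phase in which it was fresh. It was calm and not small at the end of phases $j,\dots,l$. Hence

$$z_i^\nu/E_\nu\ge(3/2)^{\nu-j}\qquad(j\le\nu\le l).$$

By calmness and (5), the relative change of $\sqrt{z_i}$ in phase $\nu$ is at most

$$\min\big\{1/L,\ \sqrt{2n}\,(2/3)^{(\nu-j)/2}\big\}.$$

These numbers sum to at most $C\log(nL)/L$. So $u_i^j,\dots,u_i^l$ agree up to a constant factor. Summing the increments $3e_i^\nu$, and using (3) for a pair, gives $W_i^{l+1}\le C\gamma u_i^l$. For a link, $o_a^{l+1}=\rho\gamma f_a(E_j)\le\rho\gamma u_a^j\le C\gamma p\,u_a^l$. The bound on $t_i^l$ follows from that on $W_i^l$, from $e_i\le\gamma u_i$ and from (3).

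**(i)** Let $l_0=k_h+J$ and $E=E_{l_0}$. It suffices to prove

$$z_h^{l_0}\ge4Q^2E.\tag{8}$$

Indeed, summing (5) then gives $z_h^l\ge Q^2E$ for $l_0\le l\le k$. This implies all three claims, calmness being a consequence of (5).

Consider the end of phase $l_0$. If $y_h<d_h$, then $z_h\ge d_h\kappa_h/q=2^J\gamma E/q$, and (8) holds. So assume $y_h\ge d_h$, and let $\Gamma=\sum_{r\in\mathcal R_h}x_rc(r)$.

Every path of $h$ contains a marked link. Some marked link $a$ therefore carries a flow of $h$ of at least $d_h/m$. Suppose it was marked at the end of phase $j<k_h$. There are three cases.

- If $d_h\varphi_a>E_j/Q$, then $\Gamma\ge E_j/(mQ)$.
- If $d_hu_a^j>E_j/Q$ and $Z_a^j\ge QE_j$, summing (5) shows that the present price of $a$ is at least $u_a^j/4$.
- If $d_hu_a^j>E_j/Q$ and $Z_a^j<QE_j$, the load at which $a$ has price $u_a^j$ is $\alpha_aZ_a^j/u_a^j\le pQ^2d_h$. The present price is thus at least $u_a^j(pmQ^2)^{-p}$.

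In all cases,

$$\Gamma\ge Q^{-5p}E_j\ge2^JQ^{-5p}E\ge Q^4E.\tag{9}$$

On the other hand, no removal is available. Writing $y_{a,h}$ for the flow of $h$ on link $a$, we get

$$\Gamma\le y_h(v_h+t_h)+\sum_at_ay_{a,h}.$$

We estimate the terms by (ii) and (5). If $z_a\ge nE$, then $t_a\le C\gamma s_a(y_a)\le c_a(y_a)/2$. If $z_a<nE$, then $Z_a^{l_0-1},Z_a^{l_0}\le CnE$, so $t_ay_a\le CpnE$. By (4) we also have $y_h(v_h+t_h)\le Cqz_h+CnE$. Hence $\Gamma\le Cqz_h+Cpn^2E$. Together with (9), this gives (8).

**(iii)** Let $h$ be activated in phase $k+1$, and let $a\in r_h$. This link was unmarked at the end of phase $k-1$, so $d_h\max\{\varphi_a,u_a^{k-1}\}\le E_{k-1}/Q$. By (5), $u_a^k\le Cn\,u_a^{k-1}$. Therefore

$$d_h(\varphi_a+u_a^k)\le CnE_k/Q.$$

If $b_a>0$, all the activations together add to $a$ a load of at most $Cn^2E_k/(Qu_a^k)\le Z_a^k/u_a^k$. Its price remains at most $3u_a^k$ by Proposition 8(i), and its offset is at most $u_a^k$ by (ii). The increase of $\Psi_{k+1}$ is thus at most $CmnE_k/Q\le\gamma E_{k+1}$ per pair. □

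### Proof of Proposition 4

*Proof.* Let $\Delta$ denote the change since the end of phase $k-1$. Put

$$\hat c(r)=\sum_{a\in r}\big(c_a(y_a^{k-1})+o_a^{k-1}\big),\qquad\Lambda_h=\sum_{r\in\mathcal R_h}\hat c(r)\Delta x_r-v_h^{k-1}\Delta y_h.$$

By the definition of the Bregman distances,

$$\Delta\Psi_k=\sum_h\Lambda_h+\sum_a(o_a^k-o_a^{k-1})\Delta y_a+\sum_iB_i.\tag{10}$$

Let $U_i$ now be the total usage of $i$ by the updates of phase $k$ so far. Propositions 2 and 3(iii) give

$$\Delta\Psi_k\le\gamma E_kA_k-\gamma^2E_kN'-\sum_iW_i^kU_i.\tag{11}$$

We bound $\Lambda_h$ from below. For a newly activated pair, (4) gives $\Lambda_h\ge-\kappa_hd_h=-\gamma E_k$.

For any other active pair, put $G_h=\sum_{r\in\mathcal R_h}|\Delta x_r|$, and let $G_{a,h}$ be the same sum over its paths through $a$. No addition or removal was available at the end of phase $k-1$, so

$$\Lambda_h\ge-\sum_at_a^{k-1}G_{a,h}-t_h^{k-1}G_h.\tag{12}$$

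If $h$ was fresh in phase $k-1$, we can also use the absence of transfers. At the end of that phase, let $\pi=\min\{c^+(r^\star),v_h+t_h\}$. Then $|\pi-v_h|\le t_h$, and every path has $c^+(r)\ge\pi$. Every used path has $c^-(r)\le\pi+2t_h$. Apart from a flow of at most $\gamma d_h$, the used paths also have $c^-(r)\le\pi+\gamma E_{k-1}/d_h$. Writing

$$\Lambda_h=(\pi-v_h^{k-1})\Delta y_h+\sum_r(\hat c(r)-\pi)\Delta x_r,$$

we see that (12) remains valid with $t_h^{k-1}G_h$ replaced by

$$t_h^{k-1}|\Delta y_h|+2\gamma d_ht_h^{k-1}+\gamma E_{k-1}y_h^{k-1}/d_h.\tag{13}$$

Put $G_a=\sum_hG_{a,h}$. Then $G_i\le\min\{U_i,\ y_i+y_i^{k-1}\}$. If $i$ was not reset, then $W_i^k=t_i^{k-1}$ and any offset is unchanged. Its term in (12) is therefore cancelled by the last sum in (11).

Combining (10)–(12) yields (6) with the following choices. For a link,

$$R_a=(o_a^{k-1}-o_a^k)\Delta y_a+t_a^{k-1}(y_a+y_a^{k-1}).\tag{14}$$

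For a pair, $R_h$ is (13) if the reset is ordinary, and $t_h^{k-1}(y_h+y_h^{k-1})$ if it is exceptional. A reset pair is young in phase $k$ by Proposition 3(i), so (4) applies to it.

**(i)** Here $t_a^{k-1}=3\gamma f_a(E_{k-1})$ and $o_a^{k-1}-o_a^k=\gamma D_af_a(E_{k-1})$, so (14) gives the stated formula. Apply Proposition 8(iii), with $\bar y$ the load of energy $E_{k-1}$. It gives $f_a(E_{k-1})y_a\le8pE_k+2B_a$, and the bound follows.

**(ii)** Here $t_h^{k-1}\le8\gamma qE_k/d_h$, and $|\Delta y_h|=(d_h/q)\,|\ln(z_h/z_h^{k-1})|$. By Propositions 2 and 8(ii), both energies lie in $[\gamma E_k/q,\ 4E_k+4B_h]$. The logarithm is thus at most $L+B_h/E_k$ in modulus. Substituting into (13) and using $\gamma q\le1$ proves the bound.

**(iii)** There are two possibilities. Either the element was neither small nor calm at the end of phase $k-1$, or it was small but not fresh. In the second case $z_i^{k-2}\ge2E_{k-1}>2z_i^{k-1}$. In both cases $\bar z=\max\{z_i^{k-2},z_i^{k-1}\}$ satisfies

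$$\bar z\ge E_{k-1},\qquad\Big|\sqrt{z_i^{k-1}}-\sqrt{z_i^{k-2}}\Big|\ge\frac{\sqrt{\bar z}}{L+1}.$$

By Proposition 8(ii), $\max\{Z_i^{k-2},Z_i^{k-1}\}\le2\bar z\le CL^2B_i^{k-1}$.

For a pair, Proposition 3(ii) and (4) give

$$R_h\le C\gamma q\bar z\le C\gamma qL^2B_h^{k-1}=CB_h^{k-1}/L.$$

For a link, let $\bar y$ be the load of energy $\bar z$. By Proposition 3(ii), each of $o_a^{k-1}$, $o_a^k$ and $t_a^{k-1}$ is at most $C\gamma p\,s_a(\bar y)$. Then (14) and Proposition 8(iii) give

$$R_a\le C\gamma p\,s_a(\bar y)(\bar y+y_a)\le C\gamma p\,(p\bar z+B_a)\le\frac CL\big(B_a^{k-1}+B_a\big).\qquad\square$$

## References

[1] D. P. Bertsekas, L. C. Polymenakos, and P. Tseng. An ε-relaxation method for separable convex cost network flow problems. *SIAM Journal on Optimization*, 7(3):853–870, 1997.

[2] S. D. Boyles, N. E. Lownes, and A. Unnikrishnan. *Transportation Network Analysis, Volume I: Static and Dynamic Traffic Assignment*. arXiv:2502.05182, 2025.

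[3] I. Caragiannis, A. Fanelli, N. Gravin, and A. Skopalik. Efficient computation of approximate pure Nash equilibria in congestion games. In *Proceedings of FOCS*, 2011.

[4] A. Cassioli, D. Di Lorenzo, and M. Sciandrone. Decomposition methods based on projected gradient for network equilibrium problems. Manuscript, Università degli Studi di Firenze.

[5] S. C. Dafermos and F. T. Sparrow. The traffic assignment problem for a general network. *Journal of Research of the National Bureau of Standards*, 73B:91–118, 1969.

[6] S. Fischer, H. Räcke, and B. Vöcking. Fast convergence to Wardrop equilibria by adaptive sampling methods. *SIAM Journal on Computing*, 39(8):3700–3735, 2010.

[7] L. K. Fleischer. Approximating fractional multicommodity flow independent of the number of commodities. *SIAM Journal on Discrete Mathematics*, 13(4):505–520, 2000.

[8] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37(2):630–652, 2007.

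[9] F. Kittaneh and Y. Manasrah. Improved Young and Heinz inequalities for matrices. *Journal of Mathematical Analysis and Applications*, 361:262–269, 2010.

[10] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *Advances in Neural Information Processing Systems*, 2015.

[11] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. In *Proceedings of ICML*, 2013.

[12] T. Leventhal, G. Nemhauser, and L. Trotter. A column generation algorithm for optimal traffic assignment. *Transportation Science*, 7(2):168–176, 1973.

[13] Z. Q. Luo and P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. *Journal of Optimization Theory and Applications*, 72:7–35, 1992.

[14] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4):451–463, 1994.

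[15] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41(2):338–350, 1993.

[16] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34(2):250–256, 1986.

[17] L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM Journal on Computing*, 45(5):1729–1761, 2016.

[18] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, 2016.
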